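# Hardness and Tight Regret Bounds for Feel-Good Thompson Sampling via Semidefinite Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of Feel-Good Thompson sampling (FG-TS) in $d$-dimensional linear contextual bandits. FG-TS has the minimax regret $\tilde{\mathcal O}(d\sqrt T)$, and Huix, Zhang and Durmus (2023) proposed to implement it with Langevin algorithms, assuming that its posterior is strongly log-concave. We show that this route is closed already with two actions per round. The assumption fails as soon as the agent has had a choice, the Langevin implementation can have linear regret despite exponentially many steps, and reproducing the actions of FG-TS by any method is NP-hard.

We then show that the regret guarantee survives a semidefinite relaxation. Our algorithm keeps a Gaussian posterior and acts greedily on a Student-$t$ sample. With two linear maximizations per round, it has regret $\mathcal O(d\sqrt T\log T)$ on every adaptively chosen sequence of zonoids. This class contains the affine images of hypercubes and of $\ell_p$ balls with $p\ge2$. The bound is optimal up to the logarithm and, to our knowledge, improves the best polynomial-time guarantee for this class by a factor $\sqrt d$.

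## 1 Introduction

In a contextual bandit problem an agent repeatedly sees a context, picks one of the actions on offer, and learns the reward of that action only (Lattimore and Szepesvári 2020). We consider the linear model, in which actions are vectors of $\mathbb R^d$ and the mean reward is an unknown linear form. The context is then the set of available vectors. This set can be very large, for instance when an action combines many binary choices, and it can depend on earlier rounds.

Two families of methods dominate. Optimistic methods reach the minimax regret $\tilde{\mathcal O}(d\sqrt T)$, but they maximize a convex function over the action set, which is NP-hard in general (Dani, Hayes and Kakade 2008; Abbasi-Yadkori, Pál and Szepesvári 2011). Thompson sampling (TS) needs one linear maximization per round. Its guarantee is $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ and requires an inflated posterior (Agrawal and Goyal 2013; Abeille and Lazaric 2017), without which it can fail (Hamidi and Bayati 2020). Zhang (2021) added to the log-likelihood a bonus for parameters that promise high rewards. The resulting FG-TS keeps the greedy step of TS and has regret $\tilde{\mathcal O}(d\sqrt T)$, or $\tilde{\mathcal O}(\sqrt{dKT})$ with $K$ actions.

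This moves the difficulty into the sampling step. Huix, Zhang and Durmus (2023) bounded the regret of FG-TS in terms of the errors of an approximate sampler. They deduced polynomial complexity for Langevin Monte Carlo (LMC) and its Metropolis adjusted version (MALA), under a strong log-concavity assumption on the posterior. Two questions remain. Can the posterior be sampled efficiently without that assumption? If not, can its regret be obtained by other means?

**Organization of the paper and contributions.** Section 2 introduces a relaxed algorithm, RFG-TS, and Section 3 states the following results.

- The Feel-Good bonus can be replaced by a quadratic majorant, provided that the sampling law has suitable heavy tails (Theorem 1).
- For zonoids, one linear maximization gives an unbiased estimate of such a majorant. RFG-TS then has regret at most $16d\sqrt T(1+\log T)$ with $2T$ maximizations in total. For $K$ listed actions it recovers the rate $\tilde{\mathcal O}(\sqrt{dKT})$ (Theorem 4).
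- The exact Feel-Good posterior is not log-concave (Proposition 5), and its Langevin implementations can have linear regret (Theorem 6).
- Simulating FG-TS with two actions is NP-hard, and takes exponential time under the exponential time hypothesis (Theorem 7).

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The support function of a compact set $\mathsf A$ is $h_{\mathsf A}(\theta)=\max_{a\in\mathsf A}\langle\theta,a\rangle$. We write $\mu(f)$ and $\mathrm{Var}_\mu(f)$ for the mean and variance of $f$ under $\mu$, and $\mathrm{Ent}(\mu)$ for differential entropy. Total variation is the supremum over events. We set $\ell_T=1+\log T$.

## 2 Contextual bandits and Feel-Good sampling methods

**Contextual bandit process.** Fix an unknown $\theta_*\in\mathbb R^d$. In round $t=1,\dots,T$:

- the environment presents a compact set $\mathsf A_t\subset\mathbb R^d$, which may depend on $\theta_*$ and on the entire past, including the agent's past random draws;
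- the agent picks $a_t\in\mathsf A_t$;
- it receives a reward $r_t$ with conditional mean $\langle\theta_*,a_t\rangle$.

Write $h_t=h_{\mathsf A_t}$, and let $\mathbb E_t$ be expectation given the past and $\mathsf A_t$. The cumulative regret is
$$\mathrm{CREG}_T=\mathbb E\sum_{t=1}^T\big[h_t(\theta_*)-\langle\theta_*,a_t\rangle\big].$$

FG-TS draws $\theta_t$ from $\mu_t^{\rm FG}\propto e^{-U_t}$ and plays a maximizer of $\langle\theta_t,\cdot\rangle$, where
$$U_t(\theta)=\frac{\mathtt m_0}2\|\theta\|^2+\sum_{s<t}\Big[\eta(\langle\theta,a_s\rangle-r_s)^2-\lambda\chi(h_s(\theta))\Big].\tag{2.1}$$
Here $\mathtt m_0,\eta>0$, $\lambda\ge0$, and $\chi(u)=u-\varsigma^{-1}\log(1+e^{\varsigma(u-b)})$. Finite $\varsigma$ gives the smoothed cap of Huix et al. (2023). The limit $\varsigma=\infty$ gives the cap $\min(b,u)$ of Zhang (2021).

To motivate the relaxation, ignore the cap and take $\mathsf A_s=\{\pm x\}$, so that $h_s=|\langle x,\cdot\rangle|$. The posterior minimizes the free energy $\rho(U_t)-\mathrm{Ent}(\rho)$. If $\rho$ has mean $m$ and covariance $\Sigma$, then
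$$\rho(h_s)\le\big(\langle x,m\rangle^2+x^\top\Sigma x\big)^{1/2}.$$
The right side is concave in the moments $(m,mm^\top+\Sigma)$. Substituting it for $\rho(h_s)$ turns the minimization into a convex log-determinant program.

The relaxed bonus must then be realized by an actual random parameter. Let $z\sim\mathrm N(0,\mathrm I_d)$, and let $R$ be independent of $z$ with density $re^{-r^2/2}$ on $(0,\infty)$. The vector $z/R$ is a scaled Student variable with two degrees of freedom. By Lemma 10, for all $x$ and all $\tau>0$,
$$\mathbb E\big|\langle x,m+\tau\Sigma^{1/2}z/R\rangle\big|=\big(\langle x,m\rangle^2+\tau^2x^\top\Sigma x\big)^{1/2}.\tag{2.2}$$
So one law attains the relaxed bonus in every direction at once.

Algorithm 1 is an online form of this program. Each bonus is replaced by a quadratic polynomial $\hat q_t$, and the prior is replaced by a second moment constraint. Given a quadratic $L_t$, we choose $\nu_t\ge0$ such that $\mu_t\propto\exp(-L_t-\nu_t\|\cdot\|^2)$ is a Gaussian $\mathrm N(m_t,\Sigma_t)$ with
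$$\mu_t(\|\cdot\|^2)\le2,\qquad\nu_t\big(2-\mu_t(\|\cdot\|^2)\big)\le\frac1{4T}.\tag{2.3}$$
On the open ray of real $\nu$ for which the density is integrable, the second moment decreases continuously from $\infty$ to $0$. Hence $\nu_t$ exists, and it is found by one eigendecomposition and a scalar bisection.

> **Algorithm 1: RFG-TS**
>
> **Initialize:** $L_1=0$.
>
> **for** $t=1,\dots,T$ **do**
> 1. Compute $\mu_t=\mathrm N(m_t,\Sigma_t)$ as in (2.3).
> 2. Draw fresh $(z,R)$ and set $\theta_t=m_t+\tau\Sigma_t^{1/2}z/R$.
> 3. Play $a_t\in\arg\max_{a\in\mathsf A_t}\langle\theta_t,a\rangle$ and receive $r_t$.
> 4. Form the surrogate $\hat q_t$.
> 5. Set $L_{t+1}=L_t+f_t$, where $f_t(\theta)=\eta(\langle\theta,a_t\rangle-r_t)^2-\lambda\hat q_t(\theta)$.

We use two surrogates.

**(1) Oracle surrogate.** Take $\tau=1$ and fix $\kappa\ge1$. Draw $w=(w_0,w')$ uniformly from the half-sphere $\{w\in\mathbb R^{1+d}:\|w\|=1,\ w_0\ge0\}$, and let $c_d=1/\mathbb Ew_0$. Compute
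$$a'\in\arg\max_{a\in\mathsf A_t}\langle w_0m_t+\Sigma_t^{1/2}w',a\rangle.$$
This action is not played. Set
$$\hat q_t(\theta)=c_d\Big[w_0\langle a',\theta\rangle+\frac\kappa2\langle a',\Sigma_t^{1/2}w'\rangle+\frac\kappa2\langle a',\theta-m_t\rangle\langle w',\Sigma_t^{-1/2}(\theta-m_t)\rangle\Big].\tag{2.4}$$

**(2) Menu surrogate.** Suppose that $\mathsf A_t$ is given as a Minkowski sum of $n$ menus with at most $K$ vectors each, and take $\tau=2\sqrt K$. For one menu $\mathsf C$, let $c_*$ maximize $\langle m_t,\cdot\rangle$. For $c\ne c_*$ put $\Delta_c=\langle m_t,c_*-c\rangle$ and $\sigma_c=\|\Sigma_t^{1/2}(c-c_*)\|$. Define
$$\gamma_{\mathsf C}=\max_{c\ne c_*}\tfrac12\Big(\sqrt{\Delta_c^2+\tau^2\sigma_c^2}-\Delta_c\Big),$$
with $\gamma_{\mathsf C}=0$ for a singleton, and
$$q_{\mathsf C}(\theta)=\langle c_*,\theta\rangle+\frac{\gamma_{\mathsf C}}2+\sum_{c\ne c_*}\frac{\langle c-c_*,\theta-m_t\rangle^2}{2\gamma_{\mathsf C}+4\Delta_c}.\tag{2.5}$$
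Then $\hat q_t$ is the sum of $q_{\mathsf C}$ over the menus.

**Related works.** Langevin and variational approximations of ordinary TS retain the rate $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ (Xu et al. 2022; Clavier, Huix and Durmus 2024). After Huix et al. (2023), approximate Feel-Good sampling was extended to reinforcement learning by Ishfaq et al. (2024) and studied empirically by Anand and Liaw (2025). Our negative results leave intact the bounds on regret in terms of sampling error. They show that this error cannot be made small efficiently.

For changing action sets accessed by linear maximization, spanner methods also give $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ (Zhu et al. 2022). The optimistic step is tractable on centered ellipsoids, but NP-hard on $\ell_p$ balls with $p>2$ (Zhang, Hadiji and Combes 2025). In the stochastic linear bandit, randomized methods reach the minimax rate on smooth strongly convex sets (Abeille, Janz and Pike-Burke 2025) and on general compact sets (Gopalan 2026). Our concern is with sets that change in response to the history. For $K\le d$ adaptively chosen actions, SquareCB attains $\tilde{\mathcal O}(\sqrt{dKT})$ efficiently (Foster and Rakhlin 2020), and the minimax rate is $\tilde\Theta(K^{1/4}\sqrt{dT})$ (Jin 2026).

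Several ingredients come from elsewhere. The regret decomposition is that of Zhang (2021). The relaxation and its rounding follow Goemans and Williamson (1995) and Nesterov (1998). In one dimension, (2.2) is the known link between Scarf's moment bound and the Student law (Das, Dhara and Natarajan 2021). Gaussian weights with quadratic losses are discussed by van der Hoeven, van Erven and Kotłowski (2018), and Liu, Wei and Zimmert (2023) use a log-determinant barrier on the moments of the actions. Theorem 6 turns the estimation noise against the agent, as Hamidi and Bayati (2020) do for ordinary TS.

## 3 Main results

### 3.1 Analysis of RFG-TS

**H 1.** *(Boundedness) We have $\|\theta_*\|\le1$, all actions have norm at most $1$, and all rewards have conditional variance at most $1$.*

**H 2.** *(Surrogate) There are $\kappa,D\ge1$ such that, in every round, $D\ge\min\{d,4\log(2|\mathsf A_t|)\}$ and $q_t=\mathbb E_t\hat q_t$ satisfies:*

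*(i) $q_t\ge h_t$ on $\mathbb R^d$;*

*(ii) $\mu_t(q_t)\le\mathbb E_t\langle m_t,a_t\rangle+\kappa\,\mathbb E_t\langle\theta_t-m_t,a_t\rangle$;*

*(iii) $\mathrm{Var}_{\mu_t}(\hat q_t)\le7\kappa^2\tau^2D$ almost surely.*

**Theorem 1.** *Assume H 1–2, $\tau\ge1$ and $T\ge d$. With $\eta=1/32$ and $\lambda=(8\kappa\tau)^{-1}\sqrt{d/(DT)}$, Algorithm 1 satisfies*
$$\mathrm{CREG}_T\le16\,\kappa\tau\,\ell_T\sqrt{dDT}.$$

*Proof.* The lemmas used here are proved in Section A.1. Put $\rho=\mathrm N(\theta_*,\mathrm I_d/(dT))$ and
$$\sigma_t^2=a_t^\top\Sigma_ta_t\le2,\qquad\mathrm{LS}_t=\langle m_t-\theta_*,a_t\rangle^2+\sigma_t^2.$$

(A) **Free energy.** For every quadratic $f$,
$$\mathrm{Var}_{\mu_t}(f)=\tfrac12\|\Sigma_t^{1/2}\nabla^2f\,\Sigma_t^{1/2}\|_F^2+\|\Sigma_t^{1/2}\nabla f(m_t)\|^2.\tag{3.1}$$
By H 2(iii), $\mathrm{Var}_{\mu_t}(\lambda\hat q_t)\le7d/(64T)\le1/8$. The square loss is convex, so $\Sigma_t^{1/2}\nabla^2f_t\,\Sigma_t^{1/2}\succeq-\mathrm I_d/2$. Lemma 8 then gives, pathwise,
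$$\sum_{t=1}^T\big[\mu_t(f_t)-\rho(f_t)-\mathrm{Var}_{\mu_t}(f_t)\big]\le\frac d2\log(2T)+\frac12.\tag{3.2}$$

(B) **Square loss.** Let $g_t(\theta)=(\langle\theta,a_t\rangle-r_t)^2$. By H 1,
$$\mathbb E_t[\mu_t(g_t)-\rho(g_t)]\ge\mathbb E_t\mathrm{LS}_t-1/T,$$
$$\mathbb E_t\mathrm{Var}_{\mu_t}(g_t)=\mathbb E_t\big[4\sigma_t^2(\langle m_t,a_t\rangle-r_t)^2+2\sigma_t^4\big]\le8\,\mathbb E_t\mathrm{LS}_t.$$
Moreover $\mathrm{Var}_{\mu_t}(f_t)\le2\eta^2\mathrm{Var}_{\mu_t}(g_t)+2\lambda^2\mathrm{Var}_{\mu_t}(\hat q_t)$ and $16\eta^2=\eta/2$. Taking expectations in (3.2) yields
$$\mathbb E\sum_{t=1}^T\Big[\rho(q_t)-\mu_t(q_t)+\frac\eta{2\lambda}\mathrm{LS}_t\Big]\le\frac{d\ell_T}\lambda+14\lambda\kappa^2\tau^2DT.\tag{3.3}$$

(C) **Feel-Good term.** Jensen's inequality and H 2(i) give $h_t(\theta_*)\le\rho(h_t)\le\rho(q_t)$. Together with H 2(ii), this implies
$$h_t(\theta_*)-\mathbb E_t\langle\theta_*,a_t\rangle\le\rho(q_t)-\mu_t(q_t)+\mathbb E_t\langle m_t-\theta_*,a_t\rangle+\kappa\,\mathbb E_t\langle\theta_t-m_t,a_t\rangle.\tag{3.4}$$

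(D) **Decoupling.** Set $\Gamma=\kappa^2\tau^2D\ell_T\ge1$. By Lemma 9 and Cauchy–Schwarz, the last two terms of (3.4) sum to at most
$$\sqrt{2\Gamma\,\mathbb E_t\mathrm{LS}_t}+\frac{\sqrt2\kappa\tau}T\le\frac\eta{2\lambda}\mathbb E_t\mathrm{LS}_t+\frac{\lambda\Gamma}\eta+\frac{\sqrt2\kappa\tau}T.$$

(E) **Summation.** Summing (3.4) and applying (3.3),
$$\mathrm{CREG}_T\le\frac{d\ell_T}\lambda+46\lambda\Gamma T+\sqrt2\kappa\tau\le\Big(8+\frac{46}8+\sqrt2\Big)\kappa\tau\ell_T\sqrt{dDT}.\qquad\square$$

### 3.2 Regret bounds for large action sets

**Definition 2.** *A zonoid is a compact convex set $\mathsf Z$ with*
$$h_{\mathsf Z}(\theta)=\langle c,\theta\rangle+\int|\langle x,\theta\rangle|\,\omega(\mathrm dx)$$
*for a vector $c$ and a finite positive measure $\omega$ on the unit sphere. A compact set $\mathsf A$ is $\kappa$-zonal if, for some zonoid $\mathsf Z$, both $h_{\mathsf A}-h_{\mathsf Z}$ and $\kappa h_{\mathsf Z}-h_{\mathsf A}$ are convex.*

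**Example 3.** The following sets are $1$-zonal:

- any set of two actions;
- the $2^n$ actions $x_0+\sum_{i\in S}x_i$ with $S\subset\{1,\dots,n\}$, for any $n$;
- the $\ell_p$ balls with $2\le p\le\infty$ (Bolker 1969).

A smooth convex body whose principal radii of curvature lie in $[r,\kappa r]$ is $\kappa$-zonal, with $\mathsf Z$ the ball of radius $r$. Affine maps and Minkowski sums preserve $\kappa$-zonality.

**Theorem 4.** *Assume H 1 and $T\ge d$, and tune $\eta,\lambda$ as in Theorem 1.*

*(a) If every $\mathsf A_t$ is $\kappa$-zonal, the oracle surrogate satisfies H 2 with $D=d$. Hence*
$$\mathrm{CREG}_T\le16\,\kappa\,d\sqrt T\,(1+\log T).$$
*The algorithm accesses each action set through two linear maximizations and never revisits it.*

*(b) If every $\mathsf A_t$ is a sum of $n$ menus of size at most $K$, the menu surrogate satisfies H 2 with $\kappa=1$ and $D=\min\{d,4\log(2K^n)\}$. Hence*
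$$\mathrm{CREG}_T\le32\sqrt{dKDT}\,(1+\log T).$$

The proof is in Section A.2.

**Remarks.** In part (a) the algorithm needs neither the zonoid $\mathsf Z$ nor its generators, and it stores $\mathcal O(d^2)$ numbers.

For $T\ge d^2$, every algorithm has regret $\Omega(d\sqrt T)$ on the Euclidean ball (Lattimore and Szepesvári 2020, Theorem 24.2), and $\Omega(\sqrt{dT})$ with two actions (Chu et al. 2011). So (a) with bounded $\kappa$, and (b) with two actions, are optimal up to one logarithm.

With $n=1$, part (b) recovers the finite-action guarantee of FG-TS up to logarithms. It uses each of the $KT$ feature vectors in a single round, whereas the conditional bound of Huix et al. for MALA is $\tilde{\mathcal O}(dT^2)$ data evaluations.

### 3.3 Lower bounds for the exact posterior

We now show that the relaxation is needed, on instances to which Theorem 4 applies. Theorem 5 of Huix et al. assumes that every $U_t$ is strongly convex. Their smoothing removes the corner of the cap, but not that of the maximum over actions.

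**Proposition 5.** *Let $\lambda>0$ and $\varsigma<\infty$. If some $\mathsf A_s$ with $s<t$ has two distinct points, then $U_t$ is not convex.*

*Proof.* Let $v$ be the difference of these points. As $\epsilon\downarrow0$,
$$U_t(\epsilon v)+U_t(-\epsilon v)-2U_t(0)=-\epsilon\lambda\chi'(0)\sum_{s<t}\big[h_s(v)+h_s(-v)\big]+\mathcal O(\epsilon^2).$$
All brackets are nonnegative, at least one is positive, and $\chi'(0)>0$. $\square$

Nonconvexity alone need not harm the regret. The next result shows that it does, for two implementations:

- **LMC**, the recursion $\theta\leftarrow\theta-\gamma_t\nabla U_t(\theta)+\sqrt{2\gamma_t}\,Z$ with standard Gaussian $Z$. Following Huix et al., it is restarted in each round from $\mathrm N(\hat\theta_t,\mathrm I_d/\mathtt L_t)$, where $\hat\theta_t$ is obtained by gradient descent on $U_t$ from $\hat\theta_{t-1}$. We run this descent to convergence.
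- **MALA**, lazy or not, run as one continuing chain. We grant it an exact posterior sample in round $d+1$.

In both cases the agent acts greedily on an iterate or on an average of iterates.

**Theorem 6.** *Let $d\ge16$, $T>d$, $\lambda\le\eta/2$, $\varsigma<\infty$ and $P=\mathtt m_0+2\eta$. Use deterministic parameters $\gamma_t\le1/P$ and $\mathtt L_t\ge P$ for $t>d$. Suppose that the total number of initial points, iterates and proposals after round $d$ is at most*
$$\tfrac12\exp\big(\eta^2d/(16P)\big).$$
*Then there is an instance satisfying H 1, with at most two actions per round, on which both implementations have $\mathrm{CREG}_T\ge(T-d)/3$.*

For the tuning of Huix et al., $\eta$ and $\mathtt m_0$ are constants, so the permitted number of steps is exponential in $d$. The instance makes one adaptive choice of context. The last theorem needs no adaptivity and applies to every sampler.

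**Theorem 7.** *Let $T,\eta,\lambda,\mathtt m_0$ be computable from $d$ in polynomial time, with $T\le d^{\mathcal O(1)}$ and*
$$\lambda\le\eta\le1,\qquad\lambda T\ge(1+\mathtt m_0)d^{13},\qquad b\ge1,\qquad\sqrt T\le\varsigma\le\infty.$$
*Consider noiseless instances satisfying H 1 whose action sets are fixed in advance and have at most two points. Suppose that, on each of them, a randomized algorithm produces an action sequence whose law is within total variation $1/3$ of that of FG-TS.*

*If the algorithm runs in polynomial time, then $\mathrm{NP}\subset\mathrm{BPP}$. If it runs in time $2^{o(d)}$, then the randomized exponential time hypothesis fails.*

The proofs are in Sections A.3 and A.4.

**Remarks.** The usual tunings $\lambda\approx T^{-1/2}$ and $\lambda\approx\sqrt{d/T}$ are covered when $T$ is a large enough power of $d$. The reduction uses only the first $\mathcal O(T/d)$ rounds. By coupling, it therefore also excludes samplers with error $1/T$ per round, which is the accuracy used by Huix et al.

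## 4 Conclusion

The Feel-Good posterior is intractable with two actions, and local samplers can lose its exploration entirely. Its regret guarantee, however, can be carried by the first two moments of the parameter. On zonoids a Student sample realizes the relaxed bonus exactly, which gives minimax regret up to a logarithm at two linear maximizations per round.

Our upper bounds do not cover arbitrary compact action sets, and the dependence on $K$ in Theorem 4(b) is not minimax. We have not evaluated the algorithm numerically.

## A Postponed Proofs

### A.1 Lemmas for Theorem 1

**Lemma 8.** *If $\Sigma_t^{1/2}\nabla^2f_t\,\Sigma_t^{1/2}\succeq-\mathrm I_d/2$ for all $t$, then (3.2) holds.*

*Proof.* In suitable standard Gaussian coordinates for $\mu_t$, we have $f_t=\sum_i(\alpha_iu_i^2+\beta_iu_i)+\text{const}$ with $\alpha_i\ge-1/4$. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$,
$$\log\mu_t(e^{-f_t})+\mu_t(f_t)=\sum_i\Big[\alpha_i-\frac12\log(1+2\alpha_i)+\frac{\beta_i^2}{2(1+2\alpha_i)}\Big]\le\sum_i(2\alpha_i^2+\beta_i^2)=\mathrm{Var}_{\mu_t}(f_t).\tag{A.1}$$

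Let $F_t(\pi)=\pi(L_t)-\mathrm{Ent}(\pi)$, and define $\mu_{T+1}$ by (2.3) as well. For a Gaussian $\pi$ with second moment at most $2$,
$$F_t(\pi)-F_t(\mu_t)=\mathrm{KL}(\pi\|\mu_t)+\nu_t\big[\mu_t(\|\cdot\|^2)-\pi(\|\cdot\|^2)\big]\ge\mathrm{KL}(\pi\|\mu_t)-\frac1{4T}.\tag{A.2}$$
Take $\pi=\mu_{t+1}$. The variational inequality $\pi(f_t)+\mathrm{KL}(\pi\|\mu_t)\ge-\log\mu_t(e^{-f_t})$ and (A.1) give
$$F_{t+1}(\mu_{t+1})-F_t(\mu_t)\ge\mu_t(f_t)-\mathrm{Var}_{\mu_t}(f_t)-\frac1{4T}.$$
Sum over $t$, and apply (A.2) at time $T+1$ to $\pi=\rho$, whose second moment is at most $1+1/T$. The left side of (3.2) is then at most $\mathrm{Ent}(\mu_1)-\mathrm{Ent}(\rho)+(T+1)/(4T)$. Finally $\mathrm{Ent}(\mu_1)\le\mathrm{Ent}(\mathrm N(0,2\mathrm I_d/d))=\mathrm{Ent}(\rho)+\frac d2\log(2T)$. $\square$

The terms of (3.2) are integrable. Indeed, (2.3) bounds $\nu_t$, and hence $\|\Sigma_t^{-1}\|$, by an affine function of the norm of the nonconstant coefficients of $L_t$. By (3.1) and H 2(iii), the nonconstant coefficients of $\hat q_t$ are bounded by an affine function of $\|\Sigma_t^{-1}\|$. By induction, all these quantities are at most a deterministic multiple of $1+\sum_{s<t}|r_s|$.

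**Lemma 9.** *With $D$ as in H 2,*
$$\mathbb E_t\langle\theta_t-m_t,a_t\rangle\le\tau\sqrt{D\ell_T\,\mathbb E_t\sigma_t^2}+\sqrt2\,\tau/T.$$

*Proof.* Let $Y$ be the supremum of $|\langle z,\Sigma_t^{1/2}a\rangle|/\|\Sigma_t^{1/2}a\|$ over nonzero $a\in\mathsf A_t$, or $0$ if there is none. We have $Y\le\|z\|$ and $\mathbb E_te^{Y^2/4}\le\sqrt2|\mathsf A_t|$. Hence $\mathbb E_tY^2\le D$. The density of $R$ gives
$$\mathbb E[R^{-2};R\ge1/T]\le\ell_T,\qquad\mathbb E[R^{-1};R<1/T]\le1/T.$$
On $\{R\ge1/T\}$, bound $\langle\theta_t-m_t,a_t\rangle$ by $\tau\sigma_tY/R$. Cauchy–Schwarz and the independence of $Y$ and $R$ give the first term. On the complement, use the bound $\tau\|\Sigma_t^{1/2}z\|/R$ and $\mathrm{tr}\,\Sigma_t\le2$. $\square$

### A.2 Proof of Theorem 4

**Lemma 10.** *Let $F:\mathbb R^{1+d}\to\mathbb R^k$ be measurable, positively homogeneous of degree one, and bounded on the unit sphere. Then*
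$$\mathbb E[F(R,z)/R]=c_d\,\mathbb EF(w),\qquad c_d^2\le\pi(d+1)/2.\tag{A.3}$$
*For every nonzero $y\in\mathbb R^{1+d}$,*
$$\mathbb E\big[\mathrm{sgn}\langle y,(R,z)\rangle\,(1,z/R)\big]=y/\|y\|.\tag{A.4}$$
*In particular (2.2) holds.*

*Proof.* Let $g=(g_0,g')\sim\mathrm N(0,\mathrm I_{1+d})$. Division by $R$ cancels the factor $r$ in its density, so
$$\mathbb E[F(R,z)/R]=\sqrt{\pi/2}\;\mathbb EF(|g_0|,g')=\sqrt{\pi/2}\;\mathbb E\|g\|\;\mathbb EF(w).$$
The choice $F(g)=g_0$ shows that $c_d=\sqrt{\pi/2}\,\mathbb E\|g\|$. This proves (A.3).

The function $F(g)=\mathrm{sgn}\langle y,g\rangle\,g$ is even. Therefore $\mathbb EF(|g_0|,g')=\mathbb EF(g)=\sqrt{2/\pi}\,y/\|y\|$, which gives (A.4). For (2.2), take the inner product of (A.4) with $y=(\langle x,m\rangle,\tau\Sigma^{1/2}x)$. $\square$

We now fix a round, condition on the past and on $\mathsf A_t$, and drop the index from $m_t,\Sigma_t$. Write $u=\Sigma^{-1/2}(\theta-m)$. A convex, positively homogeneous $h:\mathbb R^d\to\mathbb R$ is differentiable almost everywhere, with bounded gradient. For such $h$ and $\tau=1$, define
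$$\bar a_h=\mathbb E\nabla h(\theta_t),\qquad S_h=\mathbb E\big[\Sigma^{1/2}\nabla h(\theta_t)z^\top/R\big],$$
$$B_h(\theta)=h(\theta)-\langle\bar a_h,\theta\rangle,\qquad Q_h(\theta)=\tfrac12\big(\mathrm{tr}\,S_h+u^\top S_hu\big).$$

**Lemma 11.** *If $\mathsf A$ is $\kappa$-zonal, then $B_{h_{\mathsf A}}\le\kappa Q_{h_{\mathsf A}}$ on $\mathbb R^d$.*

*Proof.* Both $B_h$ and $Q_h$ are linear in $h$. We first check that they are nonnegative when $h$ is convex.

Convexity and homogeneity give $\langle\nabla h(\theta_t),\theta\rangle\le h(\theta)$, so $B_h\ge0$. For any vector $v$,
$$v^\top S_hv=\mathbb E\big[\langle\nabla h(\theta_t),\Sigma^{1/2}v\rangle\langle z,v\rangle/R\big].$$
Condition on $R$ and on the component of $z$ orthogonal to $v$. By convexity, the first factor is a nondecreasing function of the centered variable $\langle z,v\rangle$. Hence $v^\top S_hv\ge0$, and so $Q_h\ge0$.

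Next take $h=|\langle x,\cdot\rangle|$ with $x\ne0$, and put $\varrho^2=\langle x,m\rangle^2+x^\top\Sigma x$. By (A.4),
$$\bar a_h=\frac{\langle x,m\rangle}\varrho\,x,\qquad S_h=\frac{\Sigma^{1/2}xx^\top\Sigma^{1/2}}\varrho.$$
It follows that
$$\langle\bar a_h,\theta\rangle+Q_h(\theta)=\frac{2\langle x,m\rangle\langle x,\theta\rangle+x^\top\Sigma x+\langle x,\theta-m\rangle^2}{2\varrho}=\frac{\varrho^2+\langle x,\theta\rangle^2}{2\varrho}\ge h(\theta).$$
Thus $B_h\le Q_h$. For linear $h$ both sides vanish. Integrating over $x$ gives $B_{h_{\mathsf Z}}\le Q_{h_{\mathsf Z}}$ for every zonoid $\mathsf Z$.

Finally, apply nonnegativity to the convex functions $\kappa h_{\mathsf Z}-h_{\mathsf A}$ and $h_{\mathsf A}-h_{\mathsf Z}$:
$$B_{h_{\mathsf A}}\le\kappa B_{h_{\mathsf Z}}\le\kappa Q_{h_{\mathsf Z}}\le\kappa Q_{h_{\mathsf A}}.\qquad\square$$

*Proof of Theorem 4(a).* Let $h=h_t$. Almost surely $a_t=\nabla h(\theta_t)$ and $a'=\nabla h(w_0m+\Sigma^{1/2}w')$. The gradient is invariant under positive scaling, so (A.3) gives
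$$\bar a_h=c_d\,\mathbb E[w_0a'],\qquad S_h=c_d\,\mathbb E[\Sigma^{1/2}a'w'^\top].$$
The mean of (2.4) is therefore $q_t=\langle\bar a_h,\cdot\rangle+\kappa Q_h$, and Lemma 11 gives H 2(i).

Under $\mu_t$ the vector $u$ is standard Gaussian. Hence
$$\mu_t(q_t)=\langle\bar a_h,m\rangle+\kappa\,\mathrm{tr}\,S_h=\mathbb E\langle m,a_t\rangle+\kappa\,\mathbb E\langle\theta_t-m,a_t\rangle,$$
which is H 2(ii).

For H 2(iii), put $v=\Sigma^{1/2}a'$, so that $\|v\|^2\le2$. Then
$$\mathrm{Var}_{\mu_t}(\hat q_t)=c_d^2\Big[w_0^2\|v\|^2+\frac{\kappa^2}4\big(\|v\|^2\|w'\|^2+\langle v,w'\rangle^2\big)\Big]\le2\kappa^2c_d^2\le7\kappa^2d.\qquad\square$$

*Proof of Theorem 4(b).* Fix a menu $\mathsf C$ and write $\gamma=\gamma_{\mathsf C}$. For $c\ne c_*$ put $y=\langle c-c_*,\theta-m\rangle$. The arithmetic-geometric mean inequality gives
$$\langle c-c_*,\theta\rangle=y-\Delta_c\le\frac\gamma2+\frac{y^2}{2\gamma+4\Delta_c}.$$
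So $q_{\mathsf C}\ge h_{\mathsf C}$. Support functions add under Minkowski sums, and H 2(i) follows.

We have $h_{\mathsf C}(\theta_t)\ge\langle c_*,\theta_t\rangle+\langle c-c_*,\theta_t\rangle_+$ for every $c$. By (2.2),
$$\mathbb Eh_{\mathsf C}(\theta_t)\ge h_{\mathsf C}(m)+\gamma.\tag{A.5}$$
The definition of $\gamma$ implies $\tau^2\sigma_c^2\le4\gamma(\gamma+\Delta_c)$. Each quadratic term in (2.5) thus has $\mu_t$-mean at most $2\gamma/\tau^2=\gamma/(2K)$. Consequently $\mu_t(q_{\mathsf C})\le h_{\mathsf C}(m)+\gamma\le\mathbb Eh_{\mathsf C}(\theta_t)$. Summing over the menus gives H 2(ii) with $\kappa=1$.

The gradient of $\hat q_t$ at $m$ is an element of $\mathsf A_t$. The matrix $\frac12\Sigma^{1/2}\nabla^2\hat q_t\,\Sigma^{1/2}$ is positive semidefinite. By the previous paragraph and (A.5), its trace is at most
$$\tfrac12\sum_{\mathsf C}\gamma_{\mathsf C}\le\tfrac12\big(\mathbb Eh_t(\theta_t)-h_t(m)\big)\le\tfrac12\mathbb E\|\theta_t-m\|\le\tfrac12\tau\sqrt\pi.$$
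Now (3.1) gives $\mathrm{Var}_{\mu_t}(\hat q_t)\le2+\pi\tau^2/2\le7\tau^2D$. $\square$

### A.3 Proof of Theorem 6

Let $\theta_*=e_1$. In round $j\le d$ offer only $e_j$. Take $r_1=1$, and let $r_2,\dots,r_d$ be independent uniform signs. In every later round offer $\{0,v\}$ with noiseless rewards, where
$$v=\frac1{\sqrt2}\Big(e_1-\frac1{\sqrt{d-1}}\sum_{j=2}^dr_je_j\Big).$$
Then $\|v\|=1$, and each play of $0$ costs $1/\sqrt2$. We condition on $r=(r_1,\dots,r_d)$.

The function $\chi$ is concave with $0\le\chi'\le1$. So $U^\circ=U_{d+1}$ is strongly convex, with gradient $P\theta-2\eta r-\lambda(\chi'(\theta_j))_{j\le d}$. Put $y=\langle v,\theta\rangle$ and $y_*=\eta\sqrt d/(2P)$. For $d\ge16$,
$$\langle\nabla U^\circ(\theta),v\rangle\ge Py+\sqrt2\,\eta(\sqrt{d-1}-1)-\lambda\sqrt d\ge P(y+y_*).\tag{A.6}$$
In particular the minimizer $\hat\theta$ of $U^\circ$ has $\langle v,\hat\theta\rangle\le-y_*$.

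As long as only $0$ has been played after round $d$,
$$U_t(\theta)=U^\circ(\theta)-\lambda(t-d-1)\chi(y_+).$$
This differs from $U^\circ$ by a constant on $\mathsf H=\{y<0\}$, so gradient descent stays at $\hat\theta$.

Couple the algorithm with a copy that uses $U^\circ$ in all later rounds. The two agree until an initial point, iterate or proposal leaves $\mathsf H$. Until then the agent plays $0$, because $\mathsf H$ is convex. It remains to bound the exit probability of the copy.

*LMC.* By (A.6), one step from $y$ to $y'$ satisfies
$$y'+y_*\le(1-\gamma_tP)(y+y_*)+\sqrt{2\gamma_t}\,\langle v,Z\rangle,\tag{A.7}$$
with $1-\gamma_tP\ge0$. At an initial point, $y+y_*$ is at most a centered Gaussian of variance $1/\mathtt L_t\le1/P$. Also $(1-\gamma_tP)^2(2/P)+2\gamma_t\le2/P$. By induction, $y+y_*$ is at every iterate at most a centered Gaussian of variance at most $2/P$.

*MALA.* The copy is stationary, with density proportional to $e^{-U^\circ}$. On each line parallel to $v$, the ratio of this density to $e^{-P(y+y_*)^2/2}$ is nonincreasing, by (A.6). So $y+y_*$ is stochastically dominated by $\mathrm N(0,1/P)$. By (A.7), at a proposal it is dominated by a centered Gaussian of variance at most $2/P$.

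In both cases each point lies outside $\mathsf H$ with probability at most $e^{-Py_*^2/4}=e^{-\eta^2d/(16P)}$. By a union bound, $v$ is never played with probability at least $1/2$. The regret is at least $(T-d)/(2\sqrt2)\ge(T-d)/3$. $\square$

### A.4 Proof of Theorem 7

We reduce from positive one-in-three satisfiability. Given distinct triples of $p$ Boolean variables, one must decide whether some assignment makes exactly one variable true in each triple. This problem is NP-complete by a linear-size reduction from 3-SAT (Schaefer 1978). By the sparsification lemma (Impagliazzo, Paturi and Zane 2001), it has no randomized $2^{o(p)}$ algorithm under the randomized exponential time hypothesis. Throughout, $p$ is large.

(A) **Encoding.** Let $n=2p+1$ and $\xi=(y_0,y_1,\dots,y_p,y'_1,\dots,y'_p)$. Let $B\xi=0$ be the integer system
$$y'_i=y_0-2y_i\quad(1\le i\le p),\qquad y_i+y_j+y_k=y_0\quad\text{for each triple}.$$
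Consider solutions in $\{0,\pm1\}^n$. If $y_0=0$ then $\xi=0$. If $y_0=1$ then all $y_i$ lie in $\{0,1\}$ and form a satisfying assignment, and the case $y_0=-1$ is symmetric. Conversely, a satisfying assignment gives a solution. So a nonzero solution exists exactly when the formula is satisfiable.

Since $\|B\|_F^2\le6p+4\binom p3\le n^3$, the matrix $X=\mathrm I_n-n^{-3}B^\top B$ satisfies $0\preceq X\preceq\mathrm I_n$. Put $\epsilon=n^{-4}$.

- If the formula is satisfiable, some nonzero $\xi\in\{0,\pm1\}^n$ has $X\xi=\xi$.
- Otherwise every nonzero such $\xi$ has $\|X\xi\|^2\le\xi^\top X\xi\le\|\xi\|^2-n^{-3}\le(1-\epsilon)\|\xi\|^2$.

(B) **The bandit.** Let $d=n+1$, with an extra basis vector $e_0$, and let $x_1,\dots,x_n$ be the columns of $X$. Set
$$\delta=n^{-3},\qquad k_1=\Big\lceil\frac{(1+\mathtt m_0)n^{11}}{4\eta}\Big\rceil,\qquad P=\mathtt m_0+4\eta k_1,\qquad\theta_*=\frac P{16\eta k_1}e_0.$$
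Then $n^{11}\le P\le2(1+\mathtt m_0)n^{11}$ and $\|\theta_*\|\le1/2$. List the vectors $\pm x_i-\delta e_0$ as $v_1,\dots,v_{2n}$, and put
$$\beta_-=(1+\epsilon/4)P\delta/2,\qquad\beta_+=(1+\epsilon/2)P\delta/2.$$
The action sets come in three phases:

1. each singleton $\{e_j\}$ and $\{-e_j\}$, for $0\le j\le n$, is offered $k_1$ times;
2. each set $\{0,v_i/2\}$ is offered $\lceil2\beta_-/\lambda\rceil$ times;
3. there are $n^2$ further sets $\{0,v_i/2\}$, whose indices are drawn independently and uniformly in advance.

This takes $\mathcal O((1+\mathtt m_0)n^{12}/\lambda)=\mathcal O(T/d)$ rounds. The remaining rounds offer $\{0\}$.

(C) **The posterior.** If $\chi$ were the identity, the bonuses of phase 1 would cancel in pairs, leaving the posterior $G=\mathrm N(e_0/4,\mathrm I_d/P)$. Suppose that only $0$ has been played since phase 1. Then $\mu_t^{\rm FG}$ is the normalization of the measure
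$$M_t(\mathrm d\theta)=\psi_t(\theta)\exp\Big(\sum_i\beta_{t,i}\langle v_i,\theta\rangle_+\Big)G(\mathrm d\theta),\qquad\psi_t=\exp\Big(\lambda\sum_{s<t}[\chi(h_s)-h_s]\Big),$$
where $\beta_{t,i}$ is $\lambda/2$ times the number of past offers of the $i$-th set.

We always have $\beta_{t,i}\le\beta_-+(1+n^2)/2\le\beta_+$, and in phase 3 we also have $\beta_{t,i}\ge\beta_-$. Moreover $\chi(u)\le u$ for all $u$, while $u-\chi(u)\le\varsigma^{-1}e^{-\varsigma/2}\le1/T$ for $u\le1/2$. Therefore $\psi_t\le1$ everywhere, and $\psi_t\ge1/e$ on $\mathsf B=\{\|\theta\|\le1/2\}$.

Let $\mathsf E=\{\theta:\max_i\langle v_i,\theta\rangle>0\}$. Outside $\mathsf E$ the greedy action is $0$, up to a null set.

For $S\subset\{1,\dots,2n\}$, the sum $v_S=\sum_{i\in S}v_i$ equals $X\xi-\delta|S|e_0$ for some $\xi\in\{0,\pm1\}^n$ with $\|\xi\|^2\le|S|$. For $\beta=(1+\iota)P\delta/2$ with $\iota\ge0$, the Gaussian moment formula gives
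$$\log G\big(e^{\beta\langle v_S,\cdot\rangle}\big)=\frac{\beta\delta}4\Big[(1+\iota)\big(\|X\xi\|^2+\delta^2|S|^2\big)-|S|\Big],\qquad\frac{\beta\delta}4\ge\frac{n^5}8.\tag{A.8}$$

(D) **Unsatisfiable formulas.** Take $\beta=\beta_+$. Since $\delta^2|S|\le\epsilon/4$, the bracket in (A.8) is at most
$$\big[(1+\epsilon/2)(1-3\epsilon/4)-1\big]|S|\le-\epsilon|S|/4.$$
At each point of $\mathsf E$, the sum $\sum_i\langle v_i,\theta\rangle_+$ equals $\langle v_S,\theta\rangle$ for some nonempty $S$. Hence
$$M_t(\mathsf E)\le\sum_{S\ne\emptyset}e^{-n|S|/32}=\mathcal O(ne^{-n/32}).$$
The total mass of $M_t$ is at least $G(\mathsf B)/e\ge1/(2e)$. So FG-TS plays a nonzero action after phase 1 with probability $\mathcal O(Tne^{-n/32})=o(1)$.

(E) **Satisfiable formulas.** Choose a nonzero $\xi$ with $X\xi=\xi$, and the corresponding set $S$ with $|S|=\|\xi\|^2$. For $\beta=\beta_-$, the expression in (A.8) is at least $n/32$.

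Tilting $G$ by $e^{\beta_-\langle v_S,\cdot\rangle}$ moves its mean by at most $\delta\|v_S\|=o(1)$. Since $d/P=o(1)$, the tilted law gives $\mathsf B$ probability at least $1/2$. In phase 3 we therefore have $M_t(\mathbb R^d)\ge e^{n/32}/(2e)$, whereas $M_t(\mathsf E^c)\le1$. Thus $\mu_t^{\rm FG}(\mathsf E)\ge1/2$.

The current index is uniform and independent of $\theta_t$. So, until a nonzero action has been played, each round of phase 3 produces one with conditional probability at least $1/(4n)$. The probability that none is played after phase 1 is at most $(1-1/(4n))^{n^2}=o(1)$.

(F) **Decision.** Run the given algorithm on this bandit, and declare the formula satisfiable exactly when it plays a nonzero action after phase 1. By (D), (E) and the total variation assumption, the error probability is at most $1/3+o(1)$. The instance is built in polynomial time and has dimension $d=2p+2$. Both conclusions follow. $\square$
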